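\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\EE}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\hp}{\widehat{\pi}}
\newcommand{\Rc}{R_{\mathrm{crit}}}
\newcommand{\Hs}{\widetilde{H}^{\uparrow}}
\newcommand{\ve}{\varepsilon}

\title{Sharp bounds and exact exponents of 2-universal\\ randomness extraction above the critical rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

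\begin{document}
\maketitle

\begin{abstract}
Regula and Cheng [arXiv:2611.33270] proved that the quantum leftover hash lemma is tight in trace distance, up to a constant factor, for $4^*$-universal hash families. They left open how far this assumption can be weakened. We show that plain 2-universality suffices for every finite-dimensional i.i.d.\ classical--quantum source at every rate strictly between the critical rate and the conditional entropy, with a constant that depends only on the source and the rate. In this range, most individual functions in the family also have an error of the same order. At all rates above the critical rate, every 2-universal family, including Toeplitz hashing, has exactly the error exponent given by Dupuis' bound. The threshold cannot be lowered in general: below the critical rate the formula can fail even for strongly 3-universal families. The results follow from a one-shot converse that uses only pairwise collision probabilities. The same argument gives the exponent of partial-trace decoupling above the critical rate for every unitary 2-design.
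\end{abstract}

\tableofcontents

\section{Introduction}

Privacy amplification compresses a partly secret string $X$ into a key that should look uniform to an adversary holding a quantum system $E$. In quantum key distribution, the compression is usually a function drawn from a 2-universal family~\cite{CW}, such as a random Toeplitz matrix, and the error is measured in trace distance. The leftover hash lemma bounds this error from above for all such families at once~\cite{TSSR,RT,TRT}. For $n$ copies of a source $\rho_{XE}$ and a key of rate $R$, it shows that the error decays with exponent at least
\begin{equation}\label{eq:exp}
 \Ex(R)=\sup_{\alpha\in(1,2]}\frac{\alpha-1}{\alpha}\Big(\Hs_\alpha(X|E)_\rho-R\Big),
\end{equation}
where $\Hs_\alpha$ is the sandwiched R\'enyi conditional entropy. This formula is due to Hayashi~\cite{Hayashi} for classical side information and to Dupuis~\cite{Dupuis} for quantum side information.

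Matching converses have required much more than 2-universality. Hayashi and Watanabe~\cite{Hayashi,HW} treated classical sources at high rates, assuming fully independent hash values (random binning). Cheng, Gao, Li and Qiu~\cite{CGLQ} proved that \eqref{eq:exp} is exact for random binning against quantum side information at all rates. The strongest result is that of Regula and Cheng~\cite[Theorem~11]{RC}. They showed that the leftover hash lemma is tight within a factor of $3$ for $4^*$-universal families, whose collision probabilities agree with those of random binning on up to four inputs.

These theorems do not cover Toeplitz hashing, or any other linear family on bit strings. Indeed, if four strings sum to zero, a linear map that collides on three of them collides on all four. Nor can the assumption simply be dropped, since both \cite{RC} and \cite{CGLQ} exhibit 2-universal families that beat \eqref{eq:exp} for some sources and rates. The weakest assumption under which the converse survives is left as an open question in~\cite[Section~IV.5]{RC}.

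For purified distance and relative entropy, the high-rate exponent is known through a converse that holds for every function~\cite{LYH}. That route is closed for trace distance, because a function adapted to the source can beat \eqref{eq:exp} even at high rates~\cite{Hayashi}. A converse for 2-universal families must therefore make use of their collision probabilities, although it is only given upper bounds on them. We show how to do this.

\subsection{Summary of results}

Let $\Delta_f$ be the trace-distance error of a hash function with $m$ outputs. Our bounds involve the success probability $\pi_k$ of a conditional hypothesis test and its half-quadratic variant $\hp_k$ from~\cite{RC}, both defined in Section~\ref{sec:testing}. For 2-universal families, the leftover hash lemma reads $\EE_f\Delta_f\le\hp_{m/2}$. Our first result (Theorem~\ref{thm:oneshot}) is a converse under the same assumption: for every classical--quantum state and every $\mu>0$,
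\begin{equation}\label{eq:intro1}
 \EE_f\Delta_f\ \ge\ \tfrac12\,\pi_{\mu m}-\mu\,\hp_{4m/\mu}.
\end{equation}

Let $\Rc$ be the critical rate, above which the optimal order in \eqref{eq:exp} is smaller than $2$. It is at most $\Hs_2(X|E)_\rho$. From \eqref{eq:intro1} we deduce that \emph{every} sequence of 2-universal families of rate $R>\Rc$ satisfies
\begin{equation}\label{eq:intro2}
 \lim_{n\to\infty}-\frac1n\log\EE_f\Delta_f\big(\rho_{XE}^{\otimes n}\big)=\Ex(R)
\end{equation}
(Corollary~\ref{cor:exp}). We are not aware of an earlier proof of this, even without side information.

Our main result (Theorem~\ref{thm:main}) sharpens \eqref{eq:intro2} to a constant factor. If $\Rc<R<H(X|E)_\rho$, there is $c=c(\rho,R)>0$ such that, for all large $n$ and every 2-universal family of rate $R$,
\begin{equation}\label{eq:intro3}
 c\,\hp_{m/2}\big(\rho^{\otimes n}\big)\ \le\ \EE_f\Delta_f\big(\rho^{\otimes n}\big)\ \le\ \hp_{m/2}\big(\rho^{\otimes n}\big).
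\end{equation}
For i.i.d.\ sources in this range of rates, both conclusions of~\cite[Theorem~11]{RC} thus extend from $4^*$-universal to 2-universal families. We also show that the average in \eqref{eq:intro3} is not caused by a few bad functions: with probability close to one, $\Delta_f$ itself lies within a constant factor of $\hp_{m/2}$.

The threshold $\Rc$ cannot be lowered. Below it, simple examples show that neither strong 3-universality nor $k$-universality for all $k$ implies \eqref{eq:intro2} (Proposition~\ref{prop:sharp}). Finally, the proof of \eqref{eq:intro1} carries over to decoupling. Above the critical rate, it extends the exponent found in~\cite{CGLQ} for Haar-random unitaries to all unitary 2-designs (Proposition~\ref{prop:dec}).

\section{Preliminaries}

\subsection{Quantum states and entropies}\label{sec:entropies}

All systems are finite-dimensional and logarithms are natural. A classical--quantum (CQ) state is written $\rho_{XE}=\sum_{x\in\X}|x\rangle\langle x|\otimes\rho_x$ with subnormalised $\rho_x\ge0$. We restrict $E$ to the support of $\rho_E=\sum_x\rho_x$ and put $d=\dim E$.

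We parametrise the R\'enyi order by $s=(\alpha-1)/\alpha\in[0,1)$ and define
\begin{equation}\label{eq:g}
 g(s)=s\,\Hs_{1/(1-s)}(X|E)_\rho=\sup_{\sigma}g(s,\sigma),\qquad
 g(s,\sigma)=-\log\big\|\sigma_E^{-s/2}\rho_{XE}\,\sigma_E^{-s/2}\big\|_{1/(1-s)},
\end{equation}
where $\sigma$ ranges over positive definite states on $E$. We use the following results of Hayashi and Tomamichel~\cite{HT}; see also \cite[Proposition~1]{CGLQ}. The supremum in \eqref{eq:g} is attained. The entropy $\Hs_\alpha$ is additive on tensor products. The function $\alpha\mapsto(\alpha-1)\Hs_\alpha$ is concave and continuously differentiable on $[1,\infty)$, with slope $H(X|E)_\rho$ at $\alpha=1$.

As a perspective transform of this last function, $g$ is concave and continuously differentiable, with $g(0)=0$ and $g'(0)=H(X|E)_\rho$. We set
\begin{equation}
 \Rc=g'(1/2),\qquad \Ex(r)=\max_{s\in[0,1/2]}\big[g(s)-sr\big],\qquad \psi(r)=\inf_{s\in[0,1)}\big[sr-g(s)\big].
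\end{equation}
Concavity gives $\Rc\le\Hs_2(X|E)_\rho\le H(X|E)_\rho$. For $r>\Rc$ we have $-\psi(r)=\Ex(r)$, and the optimum is attained at some $s<1/2$. For $r<\Rc$ we have $-\psi(r)>\Ex(r)$.

\subsection{Conditional hypothesis testing}\label{sec:testing}

For $k>0$ define
\begin{align}
 \pi_k(\rho)&=\max\Big\{\sum_x\Tr M_x\rho_x\ :\ 0\le M_x\le\id,\ \sum_xM_x\le k\id\Big\},\\
 \hp_k(\rho)&=\max\Big\{\sum_x\Tr M_x\rho_x\ :\ 0\le M_x\le\id,\ \sum_xM_x^2\le k\id\Big\}.
\end{align}
The second quantity is the half-quadratic success probability of~\cite{RC}. We call $k$ the \emph{level} of the test, and omit $\rho$ when it is clear. Both quantities are nondecreasing in $k$, and rescaling a test shows that $\pi_{\lambda k}\le\lambda\pi_k$ for $\lambda\ge1$.

Two elementary facts will be needed. First, if Hermitian operators satisfy $K_x\le\id$ and $\sum_xK_x^2\le k\id$, then their positive parts are feasible for $\hp_k$, so
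\begin{equation}\label{eq:relax}
 \sum_x\Tr K_x\rho_x\le\hp_k .
\end{equation}
Second, a test can be written as $M_x=\int_0^1\{M_x>t\}\,dt$, where braces denote a spectral projector. Since $\{M_x>t\}\le M_x^2/t^2$, we get
\begin{equation}\label{eq:layer}
 \hp_k\le\int_0^1\pi_{k/t^2}\,dt .
\end{equation}

For i.i.d.\ states, data processing of the sandwiched divergence under a binary test gives the standard first bound below. The second follows from it by \eqref{eq:layer}:
\begin{equation}\label{eq:renyi}
 \pi_k(\rho^{\otimes n})\le k^se^{-ng(s)}\quad(0\le s<1),\qquad
 \hp_k(\rho^{\otimes n})\le\frac{k^se^{-ng(s)}}{1-2s}\quad(0\le s<\tfrac12).
\end{equation}
The first bound is exponentially tight (\cite[Theorem~14]{HT}, in the form given in \cite[Theorem~8]{CGLQ}):
\begin{equation}\label{eq:HT}
 \frac1n\log k_n\to r\quad\Longrightarrow\quad\frac1n\log\pi_{k_n}(\rho^{\otimes n})\to\psi(r).
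\end{equation}

\subsection{Randomness extraction}

A hash family is a probability distribution on functions $f\colon\X\to\Z$, and we write $m=|\Z|$. The family is \emph{$k$-universal} if any $j$ distinct inputs, $2\le j\le k$, all collide with probability at most $m^{1-j}$. It is \emph{$k^*$-universal} if equality always holds. It is \emph{strongly $k$-universal} if the values at any $k$ distinct inputs are independent and uniform.

With $B_x^{f,z}=\delta_{f(x),z}-1/m$, the error of $f$ is
\begin{equation}\label{eq:Delta}
 \Delta_f(\rho)=\frac12\Big\|\rho^f_{ZE}-\frac{\id_Z}{m}\otimes\rho_E\Big\|_1
 =\max_{0\le T_z\le\id}\ \sum_{z,x}B_x^{f,z}\,\Tr T_z\rho_x ,
\end{equation}
where $\rho^f_{ZE}=\sum_x|f(x)\rangle\langle f(x)|\otimes\rho_x$. Our proofs use the family only through its centred collision matrix
\begin{equation}\label{eq:Gamma}
 \Gamma(x,x')=\Pr_f\big[f(x)=f(x')\big]-\frac1m=\EE_f\sum_zB_x^{f,z}B_{x'}^{f,z}.
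\end{equation}
We call the family \emph{$\kappa$-spectral} if all eigenvalues of $\Gamma$ are at most $\kappa$. Up to normalisation, this is the notion of a spectral extractor from~\cite{BFSS}. The constant $2$ in part (i) below is the one that appears in~\cite[Proposition~7]{TRT}.

\begin{lemma}[Collision matrix]\label{lem:spec}\leavevmode
\begin{enumerate}
\item[(i)] Every 2-universal family is $2$-spectral.
\item[(ii)] A $\kappa$-spectral family, conditioned on an event of probability $q>0$, is $(\kappa/q)$-spectral.
\item[(iii)] For a $\kappa$-spectral family and any Hermitian operators $T_z^f$, the operators
\begin{equation}\label{eq:L}
 L_x=\EE_f\sum_zB_x^{f,z}\,T_z^f=\EE_f\Big[T^f_{f(x)}-\frac1m\sum_zT_z^f\Big]
\end{equation}
satisfy $\sum_xL_x^2\le\kappa\,\EE_f\sum_z(T_z^f)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:Gamma}, $\Gamma$ is an average over $f$ of positive semidefinite matrices. This gives (ii).

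For (i), write $\Gamma=(1-1/m)\id-W$. By 2-universality, $W$ has nonnegative entries. Let $a$ be a real unit vector and $|a|$ its entrywise absolute value. Then $-a^TWa\le|a|^TW|a|\le1$, where the last step uses $|a|^T\Gamma|a|\ge0$. Hence $a^T\Gamma a\le2$.

For (iii), let $V$ map $a\in\mathbb C^{\X}$ to the function $(f,z)\mapsto\sum_xB_x^{f,z}a_x$, with the norm $\|t\|^2=\EE_f\sum_z|t(f,z)|^2$ on such functions. Then $V^\dagger V=\Gamma$, so $\|V^\dagger t\|^2\le\kappa\|t\|^2$. Apply this to $t(f,z)=\langle e|T_z^f|v\rangle$ and sum over an orthonormal basis $\{e\}$. The result is $\sum_x\|L_xv\|^2\le\kappa\,\EE_f\sum_z\|T_z^fv\|^2$ for every vector $v$.
\end{proof}

\section{Warm-up: A converse with no side information}\label{sec:warm}

Let $p$ be a distribution on $\X$, hashed by a 2-universal family. Let $\mathcal H$ consist of the $\mu m$ most likely symbols, where $\mu m\le|\X|$ is an integer, so that $p(\mathcal H)=\pi_{\mu m}$. Consider the distinguisher that accepts exactly the bins in $f(\mathcal H)$. Its average advantage is $\sum_xL_x\,p(x)$, where
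\[
 L_x=\Pr_f\big[f(x)\in f(\mathcal H)\big]-\frac1m\EE_f|f(\mathcal H)| .
\]
Compare this with the indicator of $\mathcal H$ by setting $K_x=\id_{\mathcal H}(x)-L_x$. At most a fraction $\mu$ of the bins is accepted, so $K_x\le\mu$. This alone gives the bound $\pi_{\mu m}-\mu$, which holds for every function and is a hypothesis testing converse of a familiar kind (cf.~\cite{Renes}). It is useless unless $\mu$ is smaller than the error we want to detect.

The new information comes from Lemma~\ref{lem:spec}, which gives $\sum_xL_x^2\le2\mu m$. Therefore $\sum_xK_x^2\le(1+\sqrt2)^2\mu m\le6\mu m$, and \eqref{eq:relax} applied to $K_x/\mu$ yields
\begin{equation}
 \EE_f\Delta_f\ \ge\ \pi_{\mu m}-\mu\,\hp_{6m/\mu}.
\end{equation}
A function adapted to the source can hide the likely symbols by moving unlikely ones out of their bins. A 2-universal family has limited room to do so, because the displaced symbols then collide too often with each other.

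As a heuristic, suppose that $\pi_k$ and $\hp_k$ both scale like $k^s$ for $k$ near $m$. The two terms then scale like $\mu^s$ and $\mu^{1-s}$. The first dominates for small $\mu$ precisely when $s<1/2$, which corresponds to $R>\Rc$. The next section makes this rigorous with quantum side information.

\section{Privacy amplification with 2-universal hash functions}

\subsection{A one-shot converse from pairwise collisions}

\begin{theorem}[One-shot bounds]\label{thm:oneshot}
Let $\rho_{XE}$ be a CQ state, and let $f\colon\X\to\Z$ be drawn from a $\kappa$-spectral family, where $\kappa\ge2$ and $m=|\Z|$. For every $\mu>0$,
\begin{equation}\label{eq:oneshot}
 \tfrac12\,\pi_{\mu m}(\rho)-\mu\,\hp_{2\kappa m/\mu}(\rho)\ \le\ \EE_f\Delta_f(\rho)\ \le\ \hp_{\kappa m/4}(\rho).
\end{equation}
In particular, this holds with $\kappa=2$ for every 2-universal family.
\end{theorem}

The lower bound is the new statement. The upper bound is the leftover hash lemma of~\cite{RT,TRT} in the form of~\cite[Lemma~8]{RC}, written for general $\kappa$.

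For the lower bound we borrow one idea from~\cite{RC}, where it is adapted from Haagerup and Musat~\cite{HM}: build a distinguisher from an optimal test, and recognise the remainder as a feasible point of the half-quadratic problem. In~\cite{RC} the remainder is controlled through fourth moments. We avoid these by lowering the level of the test to $\mu m$ and using an operator monotone truncation.

\begin{proof}
Let $(M_x)_x$ be optimal for $\pi_{\mu m}$. For each $f$ and $z$, put
\[
 S_z^f=\sum_{x:\,f(x)=z}M_x,\qquad T_z^f=\id-\big(\id+S_z^f\big)^{-1}.
\]
Then $0\le T_z^f\le\id$ and $T_z^f\le S_z^f$, so
\begin{equation}\label{eq:sparse}
 \sum_z(T_z^f)^2\le\sum_zT_z^f\le\sum_xM_x\le\mu m\,\id .
\end{equation}
Moreover, $S^f_{f(x)}\ge M_x$ and inversion reverses the operator order. Hence
\begin{equation}\label{eq:dominate}
 T^f_{f(x)}\ge\id-(\id+M_x)^{-1}\ge\tfrac12M_x .
\end{equation}

Define $L_x$ by \eqref{eq:L} and let $K_x=\frac12M_x-L_x$. By \eqref{eq:sparse} and \eqref{eq:dominate}, $K_x\le\mu\id$. By Lemma~\ref{lem:spec}(iii) and \eqref{eq:sparse}, $\sum_xL_x^2\le\kappa\mu m\,\id$. We also have $\sum_xM_x^2\le\mu m\,\id$. For a unit vector $v$, the triangle inequality now gives
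\[
 \Big(\sum_x\|K_xv\|^2\Big)^{1/2}\le\big(\tfrac12+\sqrt\kappa\big)\sqrt{\mu m}\le\sqrt{2\kappa\mu m},
\]
where we used $\kappa\ge2$. Thus \eqref{eq:relax} applies to $K_x/\mu$ with $k=2\kappa m/\mu$. Using $T_z^f$ in \eqref{eq:Delta}, we conclude that
\[
 \EE_f\Delta_f\ge\sum_x\Tr L_x\rho_x=\tfrac12\,\pi_{\mu m}-\sum_x\Tr K_x\rho_x\ge\tfrac12\,\pi_{\mu m}-\mu\,\hp_{2\kappa m/\mu}.
\]

For the upper bound, take instead $T_z^f$ optimal in \eqref{eq:Delta}. Then $\EE_f\Delta_f=\sum_x\Tr L_x\rho_x$ and $L_x\le\id$. Replacing $T_z^f$ by $T_z^f-\frac12\id$ does not change $L_x$, so Lemma~\ref{lem:spec}(iii) gives $\sum_xL_x^2\le(\kappa m/4)\id$. Now apply \eqref{eq:relax}.
\end{proof}

\subsection{The error exponent above the critical rate}

\begin{corollary}[Exponent of every 2-universal family]\label{cor:exp}
Let $\rho_{XE}$ be a CQ state and let $\frac1n\log|\Z_n|\to R>\Rc$. Every sequence of 2-universal families $f\colon\X^n\to\Z_n$ satisfies
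\begin{equation}
 \lim_{n\to\infty}-\frac1n\log\EE_f\Delta_f\big(\rho^{\otimes n}\big)=\sup_{\alpha\in(1,2]}\frac{\alpha-1}{\alpha}\Big(\Hs_\alpha(X|E)_\rho-R\Big).
\end{equation}
The same holds for $\kappa_n$-spectral families with $\kappa_n=e^{o(n)}$.
\end{corollary}

\begin{proof}
We may assume $\kappa_n\ge2$. The upper bound in \eqref{eq:oneshot} and the second bound in \eqref{eq:renyi} show that the limit inferior is at least $\Ex(R)$.

For the converse, fix $\gamma\in(0,R-\Rc)$ and choose $s\in[0,\frac12)$ with
\[
 g(s)-s(R-\gamma)=\Ex(R-\gamma)=-\psi(R-\gamma).
\]
Take $\mu=e^{-n\gamma}$ in \eqref{eq:oneshot}. By \eqref{eq:HT}, the first term is $e^{-n\Ex(R-\gamma)+o(n)}$. By \eqref{eq:renyi}, the subtracted term decays with exponent at least
\[
 \gamma+g(s)-s(R+\gamma)=\Ex(R-\gamma)+(1-2s)\gamma .
\]
It is therefore negligible, and the limit superior is at most $\Ex(R-\gamma)$. Let $\gamma\to0$.
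\end{proof}

\subsection{Tightness up to a constant factor}

The preceding proof takes $\mu$ exponentially small, which is harmless only for exponents. We now show that a small constant $\mu$ is enough.

\begin{theorem}[Tightness of leftover hashing under 2-universality]\label{thm:main}
Let $\rho_{XE}$ be a CQ state and let $\Rc<R<H(X|E)_\rho$. There are constants $b,c,\delta>0$ and $n_0$, depending only on $\rho$ and $R$, with the following property. If $n\ge n_0$ and $m=|\Z|$ satisfies $|\frac1n\log m-R|\le\delta$, then every 2-universal family $f\colon\X^n\to\Z$ obeys
\begin{equation}\label{eq:main}
 c\,\hp_{m/2}\big(\rho^{\otimes n}\big)\ \le\ \EE_f\Delta_f\big(\rho^{\otimes n}\big)\ \le\ \hp_{m/2}\big(\rho^{\otimes n}\big).
\end{equation}
Moreover, for every $\eta>0$,
\begin{equation}\label{eq:typical}
 \Pr_f\Big[\Delta_f\big(\rho^{\otimes n}\big)\le\eta\,\hp_{m/2}\big(\rho^{\otimes n}\big)\Big]\le\max\big\{(\eta/c)^b,\ e^{-\delta n}\big\}.
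\end{equation}
\end{theorem}

Markov's inequality gives $\Pr_f[\Delta_f\ge\hp_{m/2}/\eta]\le\eta$ in the other direction. So $\hp_{m/2}$ describes a typical member of the family as well as the average.

\begin{remark}[Proof idea]
To compare the two terms in \eqref{eq:oneshot} at constant $\mu$, we need $\pi_{\lambda k}\le A\lambda^s\pi_k$ for some $s<1/2$ and some $A$ independent of $n$. Without side information, such an estimate can be read off from the Bahadur--Rao asymptotics~\cite{BR}. With quantum side information, pinching all $n$ copies would lose a factor polynomial in $n$.

We instead pinch a block of $\ell$ copies, at a cost polynomial in $\ell$, and show that a nearly optimal test factorises across this block and the rest. By comparing blocks of doubling lengths, we show that even a block of constant length is tested at a rate close to $R$. The level of the whole test can then be changed by modifying that block alone.
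\end{remark}

Throughout this subsection we write
\[
 \phi_n(u)=\log\pi_{e^u}\big(\rho^{\otimes n}\big),\qquad u\in\mathbb R .
\]
This function is finite, nondecreasing and 1-Lipschitz. By \eqref{eq:renyi},
\begin{equation}\label{eq:upper}
 \phi_n(u)\le n\,\psi(u/n).
\end{equation}
The first lemma uses pinching with respect to the universal permutation-invariant state, a tool we take from~\cite{HT}.

\begin{lemma}[Splitting off a block]\label{lem:split}
There is a nondecreasing sequence $0\le\ve_\ell=O(\log(\ell+1))$ such that the following hold for all $\ell,n\ge1$.
\begin{enumerate}
\item[(i)] For all $u$ and $y$, $\ \phi_{\ell+n}(u)\ge\phi_\ell(y)+\phi_n(u-y)$.
\item[(ii)] For every $u$ there is $y$ with $\phi_{\ell+n}(u)\le\phi_\ell(y)+\phi_n(u-y)+\ve_\ell$.
\item[(iii)] For every $s\in(0,1)$ there is $y$ with $\phi_\ell(y)\ge sy-\ell g(s)-\ve_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
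Part (i) follows by taking tensor products of tests. For the other parts we first decompose $\rho^{\otimes\ell}$. We identify a test with the CQ operator $M=\sum_x|x\rangle\langle x|\otimes M_x$.

Let $v=(\ell+1)^{d^2}$. By~\cite[Lemma~1]{HT}, there is a permutation-invariant state $\omega>0$ on $E^\ell$, with at most $v$ distinct eigenvalues, such that $\sigma\le v\omega$ for every permutation-invariant state $\sigma$. Let $\tilde\rho$ be the pinching of $\rho^{\otimes\ell}$ in the eigenspaces of $\id\otimes\omega$. The pinching inequality gives $\rho^{\otimes\ell}\le v\tilde\rho$.

The operator $\Lambda=\tilde\rho\,(\id\otimes\omega)^{-1}\ge0$ is CQ and permutation invariant, and it commutes with $\id\otimes\omega$. Since $\rho^{\otimes\ell}\le\id\otimes\rho_E^{\otimes\ell}\le v\,\id\otimes\omega$, we have $\Lambda\le v\id$. Put $\lambda_j=2^j|\X|^{-\ell}$ and $j_*=\lceil\log_2(v|\X|^\ell)\rceil$. The projectors
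\[
 P_0=\{\Lambda\le\lambda_0\},\qquad P_j=\{\lambda_{j-1}<\Lambda\le\lambda_j\}\quad(1\le j\le j_*)
\]
sum to the identity. We discard the indices $j\ge1$ with $P_j=0$.

For $j\ge1$, let $a_j=\Tr P_j\tilde\rho=\Tr P_j\rho^{\otimes\ell}$, and define $\tau_j=P_j\tilde\rho/a_j$ and $k_j=a_j/\lambda_j$. The operator $\Tr_{X^\ell}P_j$ is permutation invariant, so its norm equals its expectation in some permutation-invariant state. Therefore
\[
 \big\|\Tr_{X^\ell}P_j\big\|_\infty\le v\Tr P_j(\id\otimes\omega)\le va_j/\lambda_{j-1}=2vk_j .
\]
Thus $P_j/(2v)$ is a test of level $k_j$, and $a_j\le2v\,\pi_{k_j}(\rho^{\otimes\ell})$. For $j=0$, define $k_0=|\X|^\ell$ and $\tau_0=\id\otimes\omega/k_0$. Then $P_0\tilde\rho\le\tau_0$ and $\pi_{k_0}(\rho^{\otimes\ell})=1$. Altogether we have states $\tau_j$, commuting with $\id\otimes\omega$, such that
\begin{equation}\label{eq:atoms}
 \rho^{\otimes\ell}\le2v^2\sum_j\pi_{k_j}\big(\rho^{\otimes\ell}\big)\,\tau_j,\qquad \tau_j\le k_j^{-1}\,\id\otimes\omega .
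\end{equation}
Set $\ve_\ell=\log\big(2v^2(j_*+1)\big)$.

To prove (ii), let $M$ be an optimal test of level $k=e^u$ on $\ell+n$ copies. Define $M^{(j)}=\Tr_{X^\ell E^\ell}[(\tau_j\otimes\id)M]$, a CQ operator on the last $n$ copies. Since $\tau_j$ is a state, $0\le M^{(j)}\le\id$. The second inequality in \eqref{eq:atoms} gives
\[
 \Tr_{X^n}M^{(j)}\le k_j^{-1}\Tr_{E^\ell}\big[(\omega\otimes\id)\Tr_{X^{\ell+n}}M\big]\le(k/k_j)\,\id .
\]
Hence $\Tr M(\tau_j\otimes\rho^{\otimes n})\le\pi_{k/k_j}(\rho^{\otimes n})$. The first inequality in \eqref{eq:atoms} then yields
\[
 \pi_k\big(\rho^{\otimes(\ell+n)}\big)\le e^{\ve_\ell}\max_j\ \pi_{k_j}\big(\rho^{\otimes\ell}\big)\,\pi_{k/k_j}\big(\rho^{\otimes n}\big),
\]
and we take $y=\log k_j$ for a maximising $j$.

To prove (iii), let $\alpha=1/(1-s)$. By commutativity and \eqref{eq:atoms},
\[
 \big\|\omega^{-s/2}\tau_j\,\omega^{-s/2}\big\|_\alpha=\big(\Tr\tau_j^\alpha(\id\otimes\omega)^{1-\alpha}\big)^{1/\alpha}\le k_j^{-s}.
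\]
Additivity of $\Hs_\alpha$, followed by \eqref{eq:atoms} and the triangle inequality, gives
\[
 e^{-\ell g(s)}\le\big\|\omega^{-s/2}\rho^{\otimes\ell}\omega^{-s/2}\big\|_\alpha\le e^{\ve_\ell}\max_j\ \pi_{k_j}\big(\rho^{\otimes\ell}\big)\,k_j^{-s}.
\]
Again take $y=\log k_j$ for a maximising $j$.
\end{proof}

Next we show that $\psi$ is strongly concave in the relevant range, and deduce a rate of convergence in \eqref{eq:HT}.

\begin{lemma}[Finite-length estimates]\label{lem:finite}
Let $J\subset(\Rc,H(X|E)_\rho)$ be a compact interval. For each $r\in J$ choose $s_r\in(0,\frac12)$ with $g'(s_r)=r$. Then $s_*=\sup_{r\in J}s_r<\frac12$, and there is $a>0$ such that
\begin{equation}\label{eq:concave}
 \psi(r')\le\psi(r)+s_r(r'-r)-a\min\{(r'-r)^2,1\}\qquad(r\in J,\ r'\in\mathbb R).
\end{equation}
Furthermore, for all sufficiently large $\ell$,
\begin{equation}\label{eq:lower}
 \phi_\ell(\ell r)\ge\ell\,\psi(r)-\ell^{2/3}\qquad\text{for all }r\in J .
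\end{equation}
\end{lemma}

\begin{proof}
Since $g'$ is continuous, $I=\{s\in[0,\frac12]:g'(s)\in J\}$ is a compact subset of $(0,\frac12)$. This proves $s_*<\frac12$. By concavity of $g$, we have $\psi(r)=s_rr-g(s_r)$.

For $s\in I$, let $\sigma_s$ be optimal in \eqref{eq:g}. Comparing Schatten norms gives $\Tr\sigma_s^{-s}\rho_E\le|\X|\,d\,e^{-g(s)}$. As $\rho_E>0$ and $\min I>0$, the states $\sigma_s$ lie in a compact set of positive definite matrices. The function $g(s,\sigma)$ is jointly smooth for $s\in(0,1)$ and $\sigma>0$. Indeed, the operator in \eqref{eq:g} has the same nonzero eigenvalues as $\rho^{1/2}(\id\otimes\sigma^{-s})\rho^{1/2}$, which is positive definite on the fixed support of $\rho$.

The function $g(\cdot,\sigma_s)$ lies below $g$ and touches it at $s$, so the two have the same derivative there. Taylor's theorem therefore gives $C,t_0>0$ such that
\[
 g(s+t)\ge g(s)+t\,g'(s)-Ct^2\qquad(s\in I,\ |t|\le t_0).
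\]
Using $s_r+t$ in the definition of $\psi(r')$, we obtain
\[
 \psi(r')\le\psi(r)+s_r(r'-r)+t(r'-r)+Ct^2 .
\]
Let $\theta=\min\{t_0,1/(2C)\}$ and take $t=-\theta\operatorname{sgn}(r'-r)\min\{|r'-r|,1\}$. This proves \eqref{eq:concave} with $a=\theta/2$.

For \eqref{eq:lower}, Lemma~\ref{lem:split}(iii) with $s=s_r$ provides $y$ such that
\[
 \phi_\ell(y)\ge\ell\,\psi(r)+s_r(y-\ell r)-\ve_\ell .
\]
Comparing with \eqref{eq:upper} and \eqref{eq:concave} shows that $a\ell\min\{(y/\ell-r)^2,1\}\le\ve_\ell$. For large $\ell$ this means $|y-\ell r|\le\sqrt{\ell\ve_\ell/a}$. Since $\phi_\ell$ is 1-Lipschitz,
\[
 \phi_\ell(\ell r)\ge\ell\,\psi(r)-2\sqrt{\ell\ve_\ell/a}-\ve_\ell ,
\]
which implies \eqref{eq:lower}.
\end{proof}

\begin{lemma}[Growth in the level]\label{lem:growth}
Let $\Rc<R<H(X|E)_\rho$. There are $s\in(0,\frac12)$, $A\ge1$ and $\delta_0>0$ such that, for all sufficiently large $n$ and all $k$ with $|\frac1n\log k-R|\le\delta_0$,
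\begin{equation}\label{eq:growth}
 \pi_{\lambda k}\big(\rho^{\otimes n}\big)\le A\,\lambda^s\,\pi_k\big(\rho^{\otimes n}\big)\qquad\text{for all }\lambda\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\delta_0$ so that $J=[R-4\delta_0,R+4\delta_0]\subset(\Rc,H(X|E)_\rho)$. Take $s_*$ and $a$ from Lemma~\ref{lem:finite}, and fix $s\in(s_*,\frac12)$. Fix an integer $\ell$ so large that every integer $L\ge\ell$ satisfies \eqref{eq:lower} and
\begin{equation}\label{eq:choice}
 \ve_L\log_2(2L)\le L^{2/3},\qquad 2L^{2/3}\le(s-s_*)\,\delta_0L,\qquad
 \sqrt{6/a}\,\sum_{j\ge1}(2^jL)^{-1/6}<\min\{\delta_0,1\}.
\end{equation}

Given $n\ge\ell$, choose $N\ge0$ with $\ell\le n/2^N<2\ell$, and put $L_j=\lfloor n/2^{N-j}\rfloor$ for $0\le j\le N$. Then
\[
 \ell\le L_0<2\ell,\qquad 2L_{j-1}\le L_j\le3L_{j-1},\qquad L_N=n .
\]
Divide the $n$ copies into blocks of lengths $\ell_0=L_0$ and $\ell_j=L_j-L_{j-1}$.

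\medskip\noindent\emph{Step 1: the first block is tested at a rate close to $R$.}
Let $|u/n-R|\le2\delta_0$. Split off the blocks one at a time with Lemma~\ref{lem:split}(ii), giving the remaining level to the last block. This produces $y_0,\dots,y_N$, with partial sums $Y_j$ and $Y_N=u$, such that
\begin{equation}\label{eq:peel}
 \phi_n(u)\le\sum_{i\le j}\big[\phi_{\ell_i}(y_i)+\ve_{\ell_i}\big]+\phi_{n-L_j}(u-Y_j)\qquad(0\le j\le N).
\end{equation}
Here $\phi_0(0)=0$ by convention. Since $j+1\le\log_2(2L_j)$, the terms $\ve_{\ell_i}$ add up to at most $L_j^{2/3}$.

By Lemma~\ref{lem:split}(i), the left side of \eqref{eq:peel} is at least $\phi_{L_j}(Y_j)+\phi_{n-L_j}(u-Y_j)$. The same lemma gives $\sum_{i<j}\phi_{\ell_i}(y_i)\le\phi_{L_{j-1}}(Y_{j-1})$. Hence, for $j\ge1$,
\[
 \phi_{L_j}(Y_j)\le\phi_{L_{j-1}}(Y_{j-1})+\phi_{\ell_j}(y_j)+L_j^{2/3}.
\]
Write $r_j=Y_j/L_j$ and suppose that $r_j\in J$. Apply \eqref{eq:lower} on the left and \eqref{eq:upper} on the right, and then \eqref{eq:concave} at $r=r_j$. The linear terms cancel because $Y_{j-1}+y_j=L_jr_j$, and we find
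\begin{align*}
 L_j\psi(r_j)-2L_j^{2/3}&\le L_{j-1}\,\psi(r_{j-1})+\ell_j\,\psi(y_j/\ell_j)\\
 &\le L_j\psi(r_j)-aL_{j-1}\min\{(r_{j-1}-r_j)^2,1\}.
\end{align*}
The minimum is thus at most $(6/a)L_j^{-1/3}$, which is less than $1$ by \eqref{eq:choice}. Since $L_j\ge2^j\ell$, it follows that
\[
 |r_{j-1}-r_j|\le\sqrt{6/a}\,(2^j\ell)^{-1/6}.
\]
These bounds sum to less than $\delta_0$. Starting from $r_N=u/n$, downward induction shows that $|r_j-R|\le3\delta_0$ for every $j$. In particular, both $r_0$ and $r_0-\delta_0$ lie in $J$.

\medskip\noindent\emph{Step 2: lowering the level on the first block.}
Let $t=\delta_0L_0$. Using Lemma~\ref{lem:split}(i), then \eqref{eq:peel} with $j=0$, and then \eqref{eq:lower} and \eqref{eq:upper}, we get
\begin{align*}
 \phi_n(u-t)&\ge\phi_{L_0}(y_0-t)+\phi_{n-L_0}(u-y_0)\\
 &\ge\phi_n(u)+\phi_{L_0}(y_0-t)-\phi_{L_0}(y_0)-L_0^{2/3}\\
 &\ge\phi_n(u)+L_0\big[\psi(r_0-\delta_0)-\psi(r_0)\big]-2L_0^{2/3}.
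\end{align*}
By \eqref{eq:concave} at $r=r_0-\delta_0$, the bracket is at least $-s_*\delta_0$. Together with \eqref{eq:choice}, this proves
\begin{equation}\label{eq:step}
 \phi_n(u)\le\phi_n(u-t)+st\qquad\text{whenever }|u/n-R|\le2\delta_0 .
\end{equation}
The step $t$ does not depend on $u$, and it is less than $2\delta_0\ell$.

\medskip\noindent\emph{Step 3: iteration.}
Let $u=\log k$ and $w=\log\lambda\ge0$, so that $|u/n-R|\le\delta_0$. If $w\le\delta_0n$, apply \eqref{eq:step} $\lfloor w/t\rfloor$ times, starting at $u+w$, and use the Lipschitz bound for the remainder. This gives
\[
 \phi_n(u+w)\le\phi_n(u)+sw+2\delta_0\ell .
\]
If $w>\delta_0n$, then \eqref{eq:upper}, \eqref{eq:concave}, \eqref{eq:lower} and \eqref{eq:choice} give
\[
 \phi_n(u+w)\le n\,\psi(u/n)+s_*w\le\phi_n(u)+n^{2/3}+s_*w\le\phi_n(u)+sw .
\]
So \eqref{eq:growth} holds with $A=e^{2\delta_0\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
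All quantities refer to $\rho^{\otimes n}$. The upper bound in \eqref{eq:main} is part of Theorem~\ref{thm:oneshot}.

Take $s,A,\delta_0$ from Lemma~\ref{lem:growth} and put $B=A/(1-2s)$. Inserting \eqref{eq:growth} into \eqref{eq:layer} gives, for large $n$,
\begin{equation}\label{eq:growth2}
 \hp_{\lambda k}\le B\,\lambda^s\,\pi_k\qquad\text{if }\lambda\ge1\text{ and }\big|\tfrac1n\log k-R\big|\le\delta_0 .
\end{equation}
Define
\[
 \mu_0=\big(4^{1+s}B\big)^{-\frac1{1-2s}},\qquad c=\frac{\mu_0^s}{4B},\qquad b=\frac{1-2s}{s^2},\qquad
 \delta=\delta_0\min\Big\{\frac12,\ \frac{1-2s}{4s}\Big\}.
\]

Let $\Omega$ be any set of hash functions of probability $q\ge e^{-\delta n}$, and put $\mu=\mu_0\,q^{s/(1-2s)}$. For large $n$ we have $1\ge\mu\ge\mu_0e^{-\delta_0n/4}\ge e^{-\delta_0n/2}$. So \eqref{eq:growth2} applies at $k=\mu m$. By Lemma~\ref{lem:spec}, the family conditioned on $\Omega$ is $\kappa$-spectral with $\kappa=2/q$. Taking $\lambda=4/(q\mu^2)$ in \eqref{eq:growth2}, we obtain
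\[
 \mu\,\hp_{2\kappa m/\mu}\le B\,(4/q)^s\,\mu^{1-2s}\,\pi_{\mu m}=\tfrac14\,\pi_{\mu m}.
\]
Theorem~\ref{thm:oneshot}, followed by \eqref{eq:growth2} with $\lambda=1/\mu$, now gives
\begin{equation}\label{eq:cond}
 \EE_f\big[\Delta_f\,\big|\,\Omega\big]\ge\tfrac14\,\pi_{\mu m}\ge\frac{\mu^s}{4B}\,\hp_m\ge c\,q^{1/b}\,\hp_{m/2}.
\end{equation}
The case $q=1$ is the lower bound in \eqref{eq:main}. Finally, let $\Omega$ be the event in \eqref{eq:typical}. Either its probability $q$ is less than $e^{-\delta n}$, or \eqref{eq:cond} applies and gives $\eta\ge c\,q^{1/b}$. This proves \eqref{eq:typical}.
\end{proof}

\subsection{Remarks on rates below the critical rate}

The rate condition in Corollary~\ref{cor:exp} cannot be relaxed to any smaller threshold. Both constructions below are known. The first is the balanced family of~\cite[Lemma~16]{RC}, for which we only add the check of higher universality. The second is the classical analysis of random linear codes under erasures~\cite{Elias}. An example with strong 2-universality is given in~\cite{CGLQ}.

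\begin{proposition}[Failure below the critical rate]\label{prop:sharp}
In each of the following cases, and for every $0<R<\Rc$, there is a sequence of hash families of rate $R$ whose error decays with exponent at least $-\psi(R)>\Ex(R)$.
\begin{enumerate}
\item[(i)] There is no side information, and the families are $k$-universal for every $k$.
\item[(ii)] $X$ is a uniform bit, $E$ is a copy of $X$ erased with probability $\beta\in(0,1)$, and the families are strongly 3-universal.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Split each type class $\mathcal S$ into $m$ bins of size at most $\lceil|\mathcal S|/m\rceil$. Permute the elements and the bin labels uniformly at random, independently for each class. By~\cite[Lemma~16]{RC} and its proof, this family achieves the exponent $-\psi(R)$.

Let $N_z$ be the number of elements of $\mathcal S$ sent to $z$. Any $j$ distinct elements of $\mathcal S$ are all sent to $z$ with probability $\EE\prod_{i=0}^{j-1}(N_z-i)_+/(|\mathcal S|-i)$. The factor with $i=0$ has mean $1/m$. Every other factor is at most $1/m$, because $N_z\le(|\mathcal S|+m-1)/m$. By independence of the classes, any $j$ distinct inputs are all sent to $z$ with probability at most $m^{-j}$. Summing over $z$ proves $k$-universality.

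(ii) Let $m=2^h$ and $f(x)=Gx+w$, with $G\in\mathbb F_2^{h\times n}$ and $w\in\mathbb F_2^h$ independent and uniform. Any three distinct points of $\mathbb F_2^n$ are affinely independent, so the family is strongly 3-universal. If $j$ positions are erased, the key is exactly uniform given $E^n$ unless the corresponding columns of $G$ fail to span $\mathbb F_2^h$. This has probability at most $\min\{1,2^{h-j}\}\le2^{s(h-j)}$ for every $s\in[0,1)$. Averaging over the erasures gives
\[
 \EE_f\Delta_f\le m^s\big(1-\beta+\beta\,2^{-s}\big)^n=m^se^{-ng(s)} .
\]
The last equality uses the classical formula $e^{-g(s)}=\sum_e\big(\sum_xp(x,e)^{1/(1-s)}\big)^{1-s}$. Optimising over $s$ completes the proof.
\end{proof}

Theorem~\ref{thm:oneshot} can still be applied at such rates. The proof of Corollary~\ref{cor:exp} shows that the exponent of any 2-universal family is at most $-\psi(R-\gamma)$ whenever $\gamma>0$ satisfies $-\psi(R-\gamma)<\gamma+\Ex(R+\gamma)$. We do not claim that this bound is tight.

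\section{Decoupling with unitary 2-designs}

Let $\rho_{AE}$ be any bipartite state, with $A=CD$ and $|A|\ge2$. The decoupling error of a unitary $U$ on $A$ is
\[
 \Delta_U(\rho)=\frac12\Big\|\Tr_D\big[U\rho_{AE}U^\dagger\big]-\frac{\id_C}{|C|}\otimes\rho_E\Big\|_1 .
\]
Define $\pi_k$ and $\hp_k$ using tests $0\le M_{AE}\le\id$, with the constraints $\Tr_AM\le k\id$ and $\Tr_AM^2\le k\id$, respectively. Define $g$, $\Ex$ and $\Rc$ with $A$ in place of $X$. The results cited in Sections~\ref{sec:entropies} and~\ref{sec:testing} are stated in~\cite{HT,CGLQ} for general bipartite states, and the proofs of \eqref{eq:relax}--\eqref{eq:renyi} are unchanged.

\begin{proposition}[Decoupling]\label{prop:dec}
Let $U$ be drawn from an exact unitary 2-design on $A$, and let $m=|C|/|D|$. For every $\mu>0$,
\[
 \tfrac12\,\pi_{\mu m}-\mu\,\hp_{4m/\mu}\ \le\ \EE_U\Delta_U\ \le\ \hp_{m/4}.
\]
If $A^n=C_nD_n$ and $\frac1n\log(|C_n|/|D_n|)\to R>\Rc$, then every sequence of exact 2-designs satisfies $-\frac1n\log\EE_U\Delta_U(\rho^{\otimes n})\to\Ex(R)$.
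\end{proposition}

As before, the new part is the converse. See~\cite{Dupuis,RT} for achievability, and \cite[Theorem~26]{CGLQ} for the exponent under the Haar measure.

\begin{proof}
Let $V$ map an operator $Y$ on $A$ to the function $U\mapsto\Tr_D[UYU^\dagger]-(\Tr Y)\id_C/|C|$. Then $V\id=0$. For traceless $Y$, the standard second-moment formula gives
\[
 \EE_U\big\|\Tr_D[UYU^\dagger]\big\|_2^2=|D|\,\frac{|C|^2-1}{|A|^2-1}\,\|Y\|_2^2\le\frac{\|Y\|_2^2}{|D|}.
\]
For Hermitian operators $T^U$ on $CE$, put
\[
 L=\EE_U\Big[U^\dagger(T^U\otimes\id_D)U-\frac{\id_A}{|C|}\otimes\Tr_CT^U\Big].
\]
Applying $V^\dagger$ to matrix elements on $E$, as in Lemma~\ref{lem:spec}(iii), gives
\begin{equation}\label{eq:dec}
 \Tr_AL^2\le|D|^{-1}\EE_U\Tr_C(T^U)^2 .
\end{equation}

Let $M$ be optimal for $\pi_{\mu m}$, and take $S^U=|D|\Tr_D[UMU^\dagger]$ and $T^U=\id-(\id+S^U)^{-1}$. Averaging $UMU^\dagger$ over the $|D|^2$ Weyl operators on $D$, one of which is the identity, shows that $UMU^\dagger\le S^U\otimes\id_D$. Consequently,
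\[
 U^\dagger(T^U\otimes\id_D)U\ge\tfrac12M,\qquad \Tr_C(T^U)^2\le\Tr_CT^U\le|D|\Tr_AM\le\mu|C|\,\id .
\]
So $K=\frac12M-L$ satisfies $K\le\mu\id$, and \eqref{eq:dec} gives $\Tr_AL^2\le\mu m\,\id$. The triangle inequality yields $\Tr_AK^2\le\frac94\mu m\,\id$. Since $\EE_U\Delta_U\ge\Tr L\rho$, the lower bound follows from \eqref{eq:relax}.

For the upper bound, take optimal distinguishers $T^U$, so that $\EE_U\Delta_U=\Tr L\rho$ and $L\le\id$. Applying \eqref{eq:dec} to $T^U-\frac12\id$ gives $\Tr_AL^2\le(m/4)\id$, and we use \eqref{eq:relax} again. The exponent follows exactly as in Corollary~\ref{cor:exp}.
\end{proof}

\section{Discussion}

For i.i.d.\ sources, the amount of independence needed for the converse of~\cite{RC} depends on the rate. Above $\Rc$, 2-universality already fixes the exponent. Below $\Rc$, $4^*$-universality fixes it by~\cite{RC}, while strong 3-universality and $k$-universality in general do not. Among the classes of hash families considered in~\cite{RC}, this settles which ones force the exponent \eqref{eq:exp} for all sources, except at the single rate $R=\Rc$, which we leave open.

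Between $\Rc$ and $H(X|E)_\rho$, no 2-universal family can improve on the leftover hash lemma by more than a constant factor at large blocklength. In this range, therefore, the algebraic structure of Toeplitz hashing cannot yield a better order of the error. By \eqref{eq:cond}, keeping only a fixed fraction of the seeds does not help either, even when they are selected with knowledge of the source.

Our results do not replace \cite[Theorem~11]{RC} for $4^*$-universal families, where the constant is absolute and the state is arbitrary. The constant in Theorem~\ref{thm:main} depends on the source and the rate, and we have not tried to make it small. Some restriction on the state is unavoidable, since balanced 2-universal hashing can extract from a flat source with no error. It also remains open to determine the best trace-distance exponent over all functions for general side information. Our converse does not decide this, because a single function need not have a small collision matrix.

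\end{document}
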